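# A Symmetry Proof of the Limit Theorems for Adaptive Multilevel Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cérou and Guyader proved that the adaptive multilevel splitting estimator is strongly consistent and asymptotically normal, for a continuous one-dimensional strong Markov process whose maximum before hitting zero has no atom. We give a short proof of both results under the same assumptions. It rests on one exact identity, obtained by computing in two ways the probability that $m$ given particles of the initial sample all reach the target. For $m=1$, it shows that the estimator is a conditional expectation of the naive Monte Carlo estimator, which yields consistency. For $m$ of order $\sqrt n$, where $n$ is the number of particles, it yields the Gaussian limit and its variance. No empirical process theory or limit theorem for quantiles is used. Consistency holds for any number of retained particles between $1$ and $n-1$, and asymptotic normality holds whenever the retained proportion has a limit in $(0,1]$.

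**Keywords:** Exchangeability; Multilevel splitting; Rare events.

**Mathematics Subject Classification:** 65C05; 65C35; 60F05; 60G09.

## 1. INTRODUCTION

Consider a real-valued, time-homogeneous strong Markov process $(X_t)_{t\ge0}$ with continuous paths, started at $x_0>0$. Write $T_x$ for the hitting time of $x$, and assume that $T_0$ is a.s. finite. Given a barrier $M>x_0$, the quantity to be estimated is
$$\alpha=\mathbb P(T_M<T_0).$$
We assume throughout that $0<\alpha<1$. In applications, $\alpha$ is very small.

The naive estimator is the fraction of $n$ independent paths that hit $M$ before $0$. Splitting methods, which go back to Kahn and Harris [11], improve on it by restarting paths from intermediate levels. In the algorithm of Cérou and Guyader [5], these levels are empirical quantiles computed during the run. Assuming that the maximum of a path has no atom, they prove that the estimator converges a.s. and satisfies a central limit theorem. Their proof follows the fluctuations of the levels from one step to the next.

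The proof given here makes no estimate on the levels. It looks instead at the *labels* of the particles retained at each step. By symmetry, these sets of labels are independent and uniform once their sizes are known. Their intersection consists of the initial particles that reach $M$, so its law is explicit. Both theorems follow from comparing these two facts.

Section 2 recalls the algorithm. Section 3 proves the basic identity and consistency, and Section 4 derives asymptotic normality. Section 5 checks the identity on two examples, and Section 6 discusses earlier proofs and the origin of the ideas. Beyond basic probability, the only result we quote is the classical continuity theorem for moment generating functions.

## 2. THE ALGORITHM

There are $n$ particles, labelled $1,\dots,n$, of which $k=k_n\in\{1,\dots,n-1\}$ are retained at each step. Put $p_n=k/n$. The *height* of a path is its maximum before it hits $0$.

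- *Initialization.* Run $n$ independent paths from $x_0$, and call their heights $S^1_1,\dots,S^1_n$.
- *Step $l\ge1$.* Let $\hat q_l$ be the $(n-k)$th smallest of $S^l_1,\dots,S^l_n$, and set
$$L_l=\min(\hat q_l,M),\qquad K_l=\{j: S^l_j>L_l\}.$$
- *If $L_l<M$,* put $S^{l+1}_j=S^l_j$ for $j\in K_l$. For each $j\notin K_l$, let $S^{l+1}_j$ be the height of a new independent path started at $L_l$. Go to step $l+1$.
- *If $L_l=M$,* stop. Put $\widehat N=l-1$ and $\hat r=|K_l|/n$, and return
$$\hat\alpha_n=\hat r\,p_n^{\widehat N}.$$

This is the algorithm of [5], with the convention that a new path inherits the label of the path it replaces. The labelling affects neither the levels nor the estimator.

## 3. CONSISTENCY

Let $S=\sup_{0\le t\le T_0}X_t$. We work under the assumptions of [5], except that $\mathbb E[T_0]$ need not be finite.

**Hypothesis ($\mathscr H$).** The process is time-homogeneous and strong Markov, has continuous paths, starts at $x_0>0$, and hits $0$ a.s. The distribution function of $S$ is continuous.

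In particular, $\alpha=\mathbb P(S>M)$. For $x\in[x_0,M]$, let $\mu_x$ be the law of $S$ given $S>x$. It has no atom. For $y\ge x$, path continuity and the strong Markov property at $T_x$ give
$$\mathbb P(S\ge y)=\mathbb P(S\ge x)\,\mathbb P_x(S\ge y).$$
Hence $\mu_x$ is also the law of the height of a path started at $x$.

**Theorem 1.** *Assume ($\mathscr H$). For any sequence $1\le k_n\le n-1$, and whatever the dependence between the runs for different values of $n$,*
$$\hat\alpha_n\xrightarrow[n\to\infty]{a.s.}\alpha.$$

We use two lemmas. The first is the familiar regeneration property of the algorithm [3, 5], which we prove with the labels included in the conditioning. Set $L_0=x_0$.

**Lemma 1.** *Let $l\ge0$. Given $(L_i,K_i)_{1\le i\le l}$ with $L_l<M$, the heights $S^{l+1}_1,\dots,S^{l+1}_n$ are i.i.d. with law $\mu_{L_l}$.*

*Proof.* This holds for $l=0$. Suppose that it holds for $l-1$, and condition on $(L_i,K_i)_{i<l}$, so that the $S^l_j$ are i.i.d. with law $\mu_x$, where $x=L_{l-1}$. There are a.s. no ties, so $|K_l|=k$ if $L_l<M$. Fix a set $A$ of $k$ labels and let $Y=\max_{j\notin A}S^l_j$. Then
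$$\{K_l=A,\ L_l<M\}=\{Y<M,\ S^l_j>Y\text{ for all }j\in A\},$$
and $L_l=Y$ on this event. Now $Y$ is independent of $(S^l_j)_{j\in A}$. So, given this event and $Y=y$, the $k$ retained heights are i.i.d. with law $\mu_x(\,\cdot\mid(y,\infty))=\mu_y$. The $n-k$ new heights are drawn independently from the same law. □

By Lemma 1, each step is the last one with conditional probability at least $\alpha^n$, so $\widehat N<\infty$ a.s. Also, a.s. no height equals $M$, so the last set $K_{\widehat N+1}$ has more than $k$ elements. Thus
$$|K_1|=\dots=|K_{\widehat N}|=k,\qquad p_n<\hat r\le1,\qquad \hat\alpha_n=\prod_{l=1}^{\widehat N+1}\frac{|K_l|}{n}.\tag{1}$$

The second lemma is the identity on which both theorems rest.

**Lemma 2.** *For every set $B$ of $m\ge1$ labels,*
$$\mathbb P\big(S^1_j>M\text{ for all }j\in B\ \big|\ \widehat N,\hat r\big)=\prod_{l=1}^{\widehat N+1}\ \prod_{i=0}^{m-1}\frac{|K_l|-i}{n-i}.\tag{2}$$

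*Proof.* Let $(L,K)$ be the level and the set obtained by applying one step to an i.i.d. sample from $\mu_x$. Permuting the sample preserves its law and does not change $L$. Hence
$$\mathbb P(L\in dy,\ K=A)=Q_{|A|}(x,dy)$$
for a kernel that depends on $A$ only through its size. By Lemma 1,
$$\begin{aligned}
&\mathbb P(\widehat N=d,\ K_1=A_1,\dots,K_{d+1}=A_{d+1})\\
&\qquad=\int_{[x_0,M)^d}Q_{|A_1|}(x_0,dy_1)\cdots Q_{|A_d|}(y_{d-1},dy_d)\,Q_{|A_{d+1}|}(y_d,\{M\}),
\end{aligned}$$
with $y_0=x_0$. This depends only on the sizes of the sets. Therefore, given $(\widehat N,\hat r)$, the sets $K_1,\dots,K_{\widehat N+1}$ are independent, and each is uniform among the subsets of its size.

A uniform subset of size $a$ contains $B$ with probability $\prod_{i=0}^{m-1}(a-i)/(n-i)$. So the right-hand side of (2) is the conditional probability that $B\subset\bigcap_l K_l$. It remains to observe that
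$$\bigcap_{l=1}^{\widehat N+1}K_l=\{j:S^1_j>M\}.$$
Indeed, an initial height above $M$ exceeds every $L_l$ and is never replaced. Conversely, a label that lies in every $K_l$ keeps its initial height, and this height exceeds the last level, which is $M$. □

*Proof of the Theorem.* Let $\bar\alpha_n=\frac1n\sum_{j=1}^n\mathbf 1_{\{S^1_j>M\}}$ be the naive estimator built on the initial sample. Taking $B=\{j\}$ in (2) and averaging over $j$ gives
$$\hat\alpha_n=\mathbb E\big[\bar\alpha_n\mid\widehat N,\hat r\big].\tag{3}$$
Now $\bar\alpha_n-\alpha$ is an average of $n$ independent centered variables bounded by $1$. By Jensen's inequality,
$$\mathbb E[(\hat\alpha_n-\alpha)^4]\le\mathbb E[(\bar\alpha_n-\alpha)^4]\le\frac{n+3n(n-1)}{n^4}\le\frac3{n^2}.$$
Hence $\sum_n(\hat\alpha_n-\alpha)^4$ has finite expectation, and its terms tend to $0$ a.s. □

**Remark.** Identity (3) also shows that $\hat\alpha_n$ is unbiased, a result of [3]. It shows further that, for all $n$ and $k$, its expected error under any convex loss is at most that of $\bar\alpha_n$.

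## 4. ASYMPTOTIC NORMALITY

Suppose now that $p_n\to p\in(0,1]$. When $p<1$, write $\alpha=rp^N$ with $N=\lfloor\log\alpha/\log p\rfloor$, so that $p<r\le1$.

**Theorem 2.** *Assume ($\mathscr H$) and $p_n\to p\in(0,1]$. Then*
$$\sqrt n\,(\hat\alpha_n-\alpha)\xrightarrow[n\to\infty]{\mathscr D}\mathcal N(0,\alpha^2v),$$
*where*
$$v=N\,\frac{1-p}{p}+\frac{1-r}{r}\quad\text{if }p<1,\qquad v=-\log\alpha\quad\text{if }p=1.$$

The case $p<1$ is Theorem 2 of [5], including the boundary value $r=1$. We again use two lemmas. The first concerns the empirical version of $v$,
$$\hat v_n=\sum_{l=1}^{\widehat N+1}\Big(\frac n{|K_l|}-1\Big)=\widehat N\,\frac{1-p_n}{p_n}+\frac{1-\hat r}{\hat r}.$$

**Lemma 3.** *We have $\hat v_n\le p_n^{-1}\log(1/\hat\alpha_n)$, and $\hat v_n\to v$ a.s.*

*Proof.* By (1), the numbers $u=n/|K_l|$ lie in $[1,1/p_n]$ and have product $1/\hat\alpha_n$. Summing the inequalities $\log u\le u-1\le u\log u$ gives
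$$\log(1/\hat\alpha_n)\le\hat v_n\le p_n^{-1}\log(1/\hat\alpha_n).$$
This proves the bound and, with Theorem 1, the convergence when $p=1$.

For $p<1$, put $\theta_n=\log\hat\alpha_n/\log p_n$. By (1), $\widehat N=\lfloor\theta_n\rfloor$. So $\hat v_n=V(\theta_n,p_n)$, where
$$V(\theta,q)=\lfloor\theta\rfloor\,(q^{-1}-1)+q^{\lfloor\theta\rfloor-\theta}-1.$$
This function is continuous on $[0,\infty)\times(0,1)$, because at a positive integer $\theta$ the expressions valid on either side both equal $\theta(q^{-1}-1)$. By Theorem 1, $\hat v_n\to V(\log\alpha/\log p,\,p)=v$ a.s. □

Recall the continuity theorem of Curtiss [8]: if the moment generating functions of a sequence of laws are finite on an open interval containing $0$, and converge there to the finite moment generating function of a law $\nu$, then these laws converge weakly to $\nu$. We need a known one-sided variant [13], whose short proof we include.

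**Lemma 4.** *Let $W_n$ be real random variables such that, for every $s>0$, $\mathbb E[e^{sW_n}]$ is finite and tends to $e^{s^2v/2}$. Then $W_n$ converges in distribution to $\mathcal N(0,v)$.*

*Proof.* Put $c_n=\mathbb E[e^{W_n}]$ and $\nu_n(dw)=c_n^{-1}e^w\,\mathbb P(W_n\in dw)$. On $(-1,\infty)$, the moment generating function of $\nu_n$ tends to that of $\nu(dw)=e^{w-v/2}\,\mathcal N(0,v)(dw)$. So $\nu_n\to\nu$ weakly. For every continuous $f$ with compact support,
$$\mathbb E[f(W_n)]=c_n\int f(w)e^{-w}\,\nu_n(dw)\longrightarrow\int f\,d\mathcal N(0,v).$$
This suffices, since the limit is a probability measure. □

*Proof of the Theorem.* Put $Z_n=\hat\alpha_n/\alpha$. Fix $s>0$ and integers $m=m_n$ with $m/\sqrt n\to s$. Since $m/k\to0$, we may take $n$ large enough that $1\le m<k$.

Take expectations in (2). The left-hand side gives $\alpha^m$. On the right, factor $|K_l|/n$ out of each term and use (1). We obtain
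$$\mathbb E\big[Z_n^m\,e^{-R_n}\big]=1,\qquad\text{where}\quad R_n=\sum_{l=1}^{\widehat N+1}\sum_{i=0}^{m-1}\log\frac{1-i/n}{1-i/|K_l|}.\tag{4}$$
Each logarithm is the integral of $1/(1-u)$ over the interval $[i/n,\,i/|K_l|]\subset[0,m/k]$. The lengths of these intervals add up to $m(m-1)\hat v_n/(2n)$. Hence
$$\frac{m(m-1)}{2n}\,\hat v_n\le R_n\le\frac{m(m-1)}{2n}\,\frac{\hat v_n}{1-m/k}.$$
In particular $R_n\ge0$. By Lemma 3, $R_n\to s^2v/2$ a.s., and there is a deterministic constant $C$ such that, for all large $n$, $R_n\le C$ on $\{Z_n\ge1\}$.

The last property and (4) give
$$\mathbb E[Z_n^m]\le1+e^C\,\mathbb E\big[Z_n^me^{-R_n}\big]=1+e^C.$$
The same argument with $(2s,2m)$ in place of $(s,m)$ shows that $\mathbb E[Z_n^{2m}]$ is bounded too. By (4), the Cauchy–Schwarz inequality and bounded convergence,
$$\Big|e^{-s^2v/2}\,\mathbb E[Z_n^m]-1\Big|^2\le\mathbb E[Z_n^{2m}]\ \mathbb E\Big[\big(e^{-s^2v/2}-e^{-R_n}\big)^2\Big]\longrightarrow0.$$
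Thus $\mathbb E[Z_n^m]\to e^{s^2v/2}$.

Apply this with $m_-=\lfloor s\sqrt n\rfloor$ and $m_+=\lceil s\sqrt n\rceil$. By Jensen's inequality,
$$\mathbb E[Z_n^{m_-}]^{s\sqrt n/m_-}\le\mathbb E\big[Z_n^{s\sqrt n}\big]\le\mathbb E[Z_n^{m_+}]^{s\sqrt n/m_+},$$
so the middle term also tends to $e^{s^2v/2}$. Since $s>0$ was arbitrary, Lemma 4 gives
$$\sqrt n\,\log Z_n\xrightarrow[n\to\infty]{\mathscr D}\mathcal N(0,v).$$
As $Z_n\to1$ a.s., Slutsky's lemma shows that $\sqrt n\,(Z_n-1)$ has the same limit. Multiplying by $\alpha$ completes the proof. □

**Remark.** One can also read the statements of [5] with a fixed $p\in(0,1)$, $k_n=\lfloor np\rfloor$, and the estimator $\hat r\,p^{\widehat N}$. Since $\widehat N=\lfloor\theta_n\rfloor$ is a.s. bounded in $n$, this estimator equals $\hat\alpha_n(p/p_n)^{\widehat N}=\hat\alpha_n(1+O(1/n))$ a.s. Both theorems therefore hold for it as well.

## 5. EXAMPLES

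The expectation of (2) can be checked directly in two simple cases. Neither is used in the proofs.

- Take $n=3$, $k=1$ and $m=2$. The product in (2) vanishes unless $\widehat N=0$. It equals $1$ if all three initial paths pass $M$, and $1/3$ if exactly two do. Its mean is $\alpha^3+\alpha^2(1-\alpha)=\alpha^2$, as required.
- Take $k=n-1$. Then $\hat r=1$, and (2) gives $\mathbb E[(1-m/n)^{\widehat N}]=\alpha^m$. This agrees with the known fact [10] that $\widehat N$ is Poisson with mean $-n\log\alpha$.

## 6. COMPARISON WITH EXISTING PROOFS

### 6.1. A Fixed Proportion of Retained Particles

In [5], consistency comes from the Dvoretzky–Kiefer–Wolfowitz inequality, applied to each level and then to the last sample. Asymptotic normality requires four further steps:

- the central limit theorem for order statistics;
- an induction on the levels with characteristic functions;
- a limit theorem for Bernoulli arrays with a random parameter;
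- a comparison with an algorithm stopped at a deterministic step.

Both proofs need an additional argument when $\log\alpha/\log p$ is an integer, since $\widehat N$ then need not converge. The idealized algorithm of [4] is also analyzed through order statistics.

Here all of this is replaced by (2). The last step is treated like the others, and $\widehat N$ never has to converge. The integer case enters only through the continuity of the elementary function $V$.

The central limit theorems of [6] and [7] cover much more general particle systems, by Feynman–Kac methods and by continuous-time martingales respectively. Their proofs are correspondingly longer. Both exclude the integer case and impose conditions at the limiting quantiles.

### 6.2. A Fixed Number of Replaced Particles

For $k=n-1$, the Poisson law of $\widehat N$ gives the central limit theorem at once [10], but that argument does not cover the regime of [5]. For any fixed value of $n-k$, Bréhier, Goudenège and Tudela [2] obtain the variance $-\alpha^2\log\alpha$ by analyzing a differential equation of order $n-k$. Their method extends the functional equation used in [3] to prove unbiasedness.

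The case $p=1$ of Theorem 2 gives this limit whenever $n-k=o(n)$. We used the Markov process only to sample from the laws $\mu_x$, so the proof applies unchanged to the idealized setting of [2, 3].

### 6.3. Origin of the Ideas

Conditioning a crude unbiased estimator, as in (3), is the Rao–Blackwell construction [1]. The closest precedent we know for splitting is Walter's observation [14] that, for $k=n-1$, the estimator is the minimum-variance unbiased estimator in the Poisson model. Computing the probability of an event about $m$ sampled individuals in two ways resembles sampling duality in population genetics [12]. Deducing normality from factorial moments of growing order is in the spirit of Gao and Wormald [9], although we do not use their theorem.

The contribution of this note is identity (2) for general $k$ and the derivation of both limit theorems from it. We are not aware of an earlier appearance of this argument.

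## 7. CONCLUSION

Under ($\mathscr H$), the sets of retained labels are independent and uniform given their sizes. Following one label gives unbiasedness and strong consistency. Following about $\sqrt n$ labels gives the central limit theorem, provided the retained proportion has a positive limit. The argument depends on exact sampling from the conditional laws $\mu_x$, and makes no claim about versions of the algorithm in which this is unavailable.
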